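# High-dimensional networks and the limits of double descent in nodewise ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is often estimated by regressing each node on all the others, with more predictors than observations. Double descent suggests that such a regression may predict better than the regression on the true neighbours. Here we determine, up to universal constants, at how many nodes this can happen. Take $n$ observations from any Gaussian graphical model with degrees at most $d$, and consider the nodes that have a partial correlation of size at least $\rho$. For $1\le k\le cn\rho^2$, all but $Ck\min\{d,\rho^{-2}\}$ of these nodes have relative excess mean squared error at least $k/n$, each with probability at least $1-e^{-k}$. The count does not depend on the number of nodes and needs no condition on the covariance matrix. It holds even if every node chooses its ridge parameter with hindsight. It follows that, once $n\ge Cd/\rho^2$, at most $Cd^2$ of these nodes prefer the complete neighbourhood to the true one. We construct networks that attain both bounds. Under misspecification no such bound exists: in a sparse network with logistic conditional means, almost every node prefers the interpolating regression on all other nodes.

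## 1 Introduction

When a network has many more nodes than there are observations, it is tempting to keep every variable as a predictor and rely on a ridge penalty. Work on double descent shows that this need not harm prediction (Bartlett et al., 2020; Hastie et al., 2022). For neighbourhood selection (Meinshausen and Bühlmann, 2006) it is a concern. If the regression on all nodes has lower test mean squared error (MSE) than the regression on the true neighbours, then test MSE favours spurious edges.

Waldorp (2026) raised this issue and distinguished two cases.

- (a) If the linear model is correct, the test MSE is lowest at the true neighbourhood.
- (b) If the linear model is misspecified, the lowest test MSE may occur at a much larger neighbourhood.

The support for (a) comes from theory for independent predictors and from simulations at a single node. In a network, however, each response is also a predictor for the other nodes. With three or more nodes, the predictors can be independent in every regression only if the graph is empty. We ask how far (a) and (b) extend to an entire network.

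For a single Gaussian regression much is known. Tsigler and Bartlett (2023) bound the ridge risk from below at a fixed ridge parameter, after averaging over the noise and over the signs of the coefficients. Zou et al. (2021) obtain a version in expectation for fixed coefficients; see Wu et al. (2025) for a recent account. These bounds allow a given regression to be very accurate, provided its coefficients are aligned with the leading principal components. They do not say how many regressions in one network can be aligned in this way. In a factor model all of them can be, and nodewise interpolation can be consistent (Bunea et al., 2022; Caner et al., 2026).

Other lower bounds concern a specially chosen distribution (Ng, 2004). Dimension arguments give bounds for families of nearly orthogonal targets, and allow a number of well-fitted targets proportional to $n$ (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). In a network the targets may be almost collinear, and each has a different set of predictors.

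Our contribution is a lower bound for every Gaussian graphical model, together with matching examples. We compare the true neighbourhoods with any one set of predictors shared by the nodes. Among nodes with a sufficiently strong edge, (a) can fail at order $d^2$ nodes and at no more, however large $n$ and the network are. We also show that (b) can hold at almost every node at once. The proof has two new parts. One is a lower bound that holds along the whole ridge path, and therefore covers cross-validation. The other is a count of the nodes that can have small bias at a common level of shrinkage.

Section 2 describes the model and the estimator, and Section 3 gives the two lemmas. Section 4 contains the main theorem, the networks that attain it, and the misspecified case. All proofs are in the appendices.

## 2 Nodewise estimation in the Gaussian graphical model

Let $X=(X_1,\dots,X_p)$ be Gaussian with mean zero and positive definite covariance matrix $\Sigma$. Write $V=\{1,\dots,p\}$ and $\Theta=\Sigma^{-1}$. The partial correlation of distinct nodes $i$ and $j$ is
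$$\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}.$$
The neighbourhood of $i$ is $S_i=\{j\ne i:\rho_{ij}\ne0\}$. We assume $|S_i|\le d$ for all $i$, where $d\ge1$. Dense networks are included by taking $d=p-1$.

For $0<\rho<1$ we call node $i$ *$\rho$-strong* if $|\rho_{ij}|\ge\rho$ for at least one $j$. Its other edges may be arbitrarily weak. We put
$$\Delta=\min\{d,\rho^{-2}\}.$$
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1 Ridge regression and test MSE

The regression of node $i$ on the other nodes has coefficients $\beta_i=-\Theta_{-i,i}/\Theta_{ii}$ and residual variance $\sigma_i^2=1/\Theta_{ii}$. Its predictors have covariance matrix $\Sigma_{-i}$, which is $\Sigma$ without row and column $i$.

We observe $n$ independent copies of $X$, the rows of $\mathbf X$. For $J\subseteq V$ and $\alpha>0$, the ridge estimate is
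$$\hat\beta_i(J,\alpha)=(\mathbf X_{J\setminus i}^\top\mathbf X_{J\setminus i}+\alpha I)^{-1}\mathbf X_{J\setminus i}^\top\mathbf X_i,$$
padded with zeros outside $J$. We write $\alpha=0$ for the limit $\alpha\to0$, the ridgeless estimate. Given the training data, the test MSE is $\sigma_i^2(1+L_i(J,\alpha))$, where
$$L_i(J,\alpha)=\sigma_i^{-2}\,\big\|\Sigma_{-i}^{1/2}(\hat\beta_i(J,\alpha)-\beta_i)\big\|^2$$
is the relative excess MSE.

Our lower bounds concern
$$L_i^*(J)=\inf_{\alpha>0}L_i(J,\alpha).$$
The infimum is taken separately for each node and each training sample. No method of choosing $\alpha\ge0$ can do better than $L_i^*(J)$, even with knowledge of $\Sigma$.

For comparison, suppose that $J\setminus i$ contains $S_i$ and has $r\le n$ elements. Then least squares has the classical distribution
$$L_i(J,0)\sim\chi^2_r/\chi^2_{n-r+1},\tag{1}$$
with independent numerator and denominator. So for $n$ large relative to $d$, the true neighbourhood has relative excess MSE of about $|S_i|/n$.

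## 3 Mean squared error along the ridge path

First consider one linear regression with $N$ Gaussian predictors, coefficients $\beta$, and independent Gaussian noise of variance $\sigma^2$. Let the covariance matrix of the predictors have eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ and orthonormal eigenvectors $u_j$. Put $\theta_j=\sqrt{\lambda_j}\,u_j^\top\beta/\sigma$. The relative squared bias of population ridge regression with penalty $\kappa$ is
$$B(\kappa)=\sum_{j=1}^N\frac{\kappa^2\theta_j^2}{(\lambda_j+\kappa)^2},\tag{2}$$
which is nondecreasing in $\kappa$. Let $L(\alpha)$ be the relative excess MSE of the ridge estimate.

To reach an error well below $m/n$, ridge regression must fit fewer than $m$ directions. It then incurs a squared bias of order at least $B(\lambda_m)$. The first lemma shows that a lucky choice of $\alpha$ cannot avoid this trade-off.

**Lemma 3.1** (Lower bound along the ridge path). *There are universal constants $c_0>0$ and $C_0\ge1$ such that, if $1\le m\le\min\{N,n/16\}$ is an integer and $B(\lambda_m)\ge m/n$, then*
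$$\mathbb P\Big(\inf_{\alpha>0}L(\alpha)<c_0\,m/n\Big)\le C_0e^{-c_0m}.$$

The proof is in Appendix A.

We now return to the network, and let $B_i$ be the function (2) for the regression of node $i$ on all other nodes. The second lemma shows that $m$ directions can serve only about $m\Delta$ strong nodes.

**Lemma 3.2** (Number of nodes with small bias). *Let $1\le m<p$, and let $\kappa$ be the $(m+1)$th largest eigenvalue of $\Sigma$. The number of $\rho$-strong nodes with $B_i(\kappa)\le\rho^2/64$ is at most*
$$m\min\{4d,\;50\rho^{-2}\}.$$

The proof is in Appendix B.

## 4 Nodewise comparison in high dimensions

Together the two lemmas give the main result.

**Theorem 4.1** (Few nodes are fitted well). *There are universal constants $c,C>0$ with the following property. For every Gaussian graphical model, every fixed $J\subseteq V$ and every $1\le k\le cn\rho^2$, all but at most $Ck\Delta$ of the $\rho$-strong nodes satisfy*
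$$\mathbb P\big(L_i^*(J)<k/n\big)\le e^{-k}.$$

Since $\Sigma$ is arbitrary, the theorem covers every fixed rescaling of the variables. Since $\Delta\le\rho^{-2}$, it also gives a bound without any sparsity.

**Corollary 4.2.** *Fix a Gaussian graphical model and $J\subseteq V$.*

*(i) If $d\le k\le cn\rho^2$, then all but at most $Ck\Delta$ of the $\rho$-strong nodes satisfy*
$$\mathbb P\big(L_i^*(J)\le L_i(S_i,0)\big)\le3e^{-k}\qquad\text{and}\qquad\mathbb EL_i^*(J)>\mathbb EL_i(S_i,0).$$

*(ii) If the number $p_\rho$ of $\rho$-strong nodes satisfies $p_\rho\ge n\ge C\rho^{-2}$, then*
$$\sum_{i\in V}\mathbb EL_i^*(J)\ge c\rho^2p_\rho.$$

Both results are proved in Appendix C.

Part (i) is a network version of case (a). Take $J=V$, $k=d+1$ and $n\ge Cd/\rho^2$. At all but $Cd\Delta\le Cd^2$ strong nodes, least squares on the true neighbours beats the best ridge regression on all nodes, both on average and with probability above one half.

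Part (ii) gives a necessary condition for the kind of consistency found in factor models. Suppose that $n\to\infty$, $p/n\to\infty$, and the expected relative excess MSE averaged over the nodes tends to zero. Then, for each fixed $\rho$, only $o(p)$ nodes can have a partial correlation as large as $\rho$.

### 4.1 Networks that attain the bound

The range $k\le cn\rho^2$ cannot be enlarged by more than a constant factor. To see this, let the network consist of independent pairs with correlation $\rho\le1/2$. Letting $\alpha\to\infty$ gives $L_i^*(V)\le\rho^2/(1-\rho^2)<2\rho^2$ at all $p$ nodes.

Within this range the count $k\Delta$ is attained, even by the ridgeless estimate.

**Proposition 4.3** (Sharpness). *Let $d\ge4$, $\rho\le1/2$ and $8\le k\le n$. For all sufficiently large $p$ there is a Gaussian graphical model with degrees at most $d$ in which at least $k\Delta/48$ nodes are $\rho$-strong and satisfy*
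$$\mathbb P\big(L_i(V,0)<k/n\big)\ge1-Ce^{-ck}.$$
*If $n\ge16d$, the same nodes also satisfy*
$$\mathbb P\big(L_i^*(S_i)\ge c_0d/n\big)\ge1-C_0e^{-c_0d}.$$

The construction is in Appendix D.

For $d$ above a universal constant, take $k$ to be a small multiple of $d$. At each of $cd\Delta$ nodes, interpolation on the whole network then beats the best ridge regression on the true neighbours, with probability at least $1-Ce^{-cd}$. When $\rho\le d^{-1/2}$ this gives order $d^2$ exceptions to (a), although the linear model is correct.

### 4.2 Model misspecification

Waldorp (2026) uses a logistic conditional mean as the example of misspecification. In the Ising model every node has a conditional mean of this form. For a graph with edge set $E$, let
$$\mathbb P(X=x)\propto\exp\Big(\omega\sum_{\{i,j\}\in E}x_ix_j\Big),\qquad x\in\{-1,1\}^p.$$
Writing $S_i$ for the neighbours of $i$ in the graph, we have
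$$\mathbb P(X_i=1\mid X_{-i})=\frac1{1+\exp(-2\omega\sum_{j\in S_i}X_j)}.$$

We use a sequence of $d$-regular graphs with two properties. First, for every fixed radius, the ball around all but $o(p)$ nodes is a tree. Second, for some fixed $\epsilon>0$, every set of $s\le p/2$ nodes has at least $\epsilon s$ outgoing edges. Random regular graphs provide such sequences.

**Proposition 4.4** (Logistic networks). *For each $d\ge3$ there is an $\omega_0$ such that the following holds for fixed $\omega\ge\omega_0$ and fixed $n$, as $p\to\infty$. At all but $o(p)$ nodes $i$, with probability at least $1-2d/n$, the ridgeless regression on all other nodes has lower test MSE than every affine function of $X_{S_i}$.*

The proof is in Appendix E.

The coupling $\omega$ does not depend on $n$ or $p$, so the edges do not become weak. The many non-neighbours reveal the overall sign of the configuration, and this predicts a node better than any linear combination of its $d$ neighbours. The result contrasts with the favourable behaviour of linear regression at weak coupling (Meng et al., 2020). Failures of other selection methods at strong coupling were studied by Bento and Montanari (2011).

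## 5 Conclusion and discussion

We considered how many nodes of a network can benefit from an overparameterised ridge regression. In a Gaussian network the regressions share essentially the same leading directions. Each direction adds about $1/n$ to the relative error and can serve only about $\Delta$ strong nodes. This gives the sharp count $k\Delta$, and no choice of ridge parameters changes it. With logistic conditional means, the number of nodes that prefer the complete neighbourhood can instead be $p-o(p)$.

The theorem requires the set $J$ to be fixed in advance and common to the nodes. Some such restriction is needed. If we take many independent copies of the network in Proposition 4.3 and let each node use only its own copy, the number of exceptions is unbounded. We have not considered negative ridge parameters or optimised the constants. The matching example also uses variables with unequal variances.

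## Appendix

## A Lower bound along the ridge path (Lemma 3.1)

**Proof.** We split the spectrum into a head and a tail, as in Bartlett et al. (2020) and Tsigler and Bartlett (2023). All the events that we use will be independent of the choice of $\alpha$. By enlarging $C_0$, we may assume that $m$, and hence $n$, exceeds any given universal constant.

Rotate the predictors and divide the response by $\sigma$. The design is then $Z\Lambda^{1/2}$ and the response is $y=Z\theta+e$. Here $\Lambda=\operatorname{diag}(\lambda_j)$, and $Z$ and $e$ have independent standard normal entries. Put
$$v=(Z\Lambda Z^\top+\alpha I)^{-1}y,\qquad\hat\theta=\Lambda Z^\top v,\qquad\delta=\hat\theta-\theta,$$
so that $L(\alpha)=\|\delta\|^2$.

Call $m,2m,4m,\dots,s_*$ the *scales*, where $n/32<s_*\le n/16$. The subscripts $\le s$ and $>s$ select the corresponding indices in $\{1,\dots,N\}$, and we set $\lambda_s=0$ if $s>N$. For each scale $s$ define
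$$G_s=Z_{>s}\Lambda_{>s}Z_{>s}^\top,\qquad\tau_s=\sum_{j>s}\lambda_j,\qquad y_s=e+Z_{>s}\theta_{>s},$$
$$R_s=(G_s+\alpha I)^{-1},\qquad a_s=\alpha+\tau_s.$$
Since $(G_s+\alpha I)v=y-Z_{\le s}\hat\theta_{\le s}$, we have
$$v=R_s\,(y_s-Z_{\le s}\delta_{\le s}).\tag{3}$$

*A good event.* Let $K=200$. Outside an event of probability $Ce^{-cn}$, the following hold at all scales.

1. The singular values of $Z_{\le s}$ lie in $[\sqrt n/2,\,2\sqrt n]$.
2. $\|e\|\le2\sqrt n$ and $\|y_s\|\ge\sqrt n/2$.
3. $\|G_s-\tau_sI\|\le\tau_s/10+Kn\lambda_s$.

The first two are standard Gaussian bounds (Vershynin, 2012). For the third, fix a unit vector $x$. Then $x^\top(G_s-\tau_sI)x$ is a centred weighted sum of $\chi^2_1$ variables. By Laurent and Massart (2000, Lemma 1), its absolute value is at most $4\sqrt{n\lambda_s\tau_s}+8n\lambda_s$, except with probability $2e^{-4n}$. A union bound over a $1/4$-net of size $9^n$ bounds the operator norm by twice this quantity. Finally, $8\sqrt{n\lambda_s\tau_s}\le\tau_s/10+160n\lambda_s$.

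The deterministic inequalities below are derived on this event. The remaining probability bounds are computed without conditioning on it.

*Heavy and light penalties.* Call $\alpha$ *heavy* at $s$ if $a_s\ge10Kn\lambda_s$, and *light* at $s$ otherwise. Let $E_s$ be $\tau_sI-G_s$ divided by its operator norm, or zero if that norm is zero. The matrix $E_s$ does not depend on $\alpha$. If $\alpha$ is heavy at $s$, property 3 gives
$$a_sR_s=\sum_{l\ge0}x^lE_s^l\ \text{ for some }x\in[0,1/5],\qquad\|a_sR_s\|\le5/4.\tag{4}$$
If $\alpha$ is light at $s$, then $s\le N$ and
$$\|G_s+\alpha I\|\le12Kn\lambda_s.\tag{5}$$
Every $\alpha$ is heavy at $m$, or light at some scale $s<s_*$ and heavy at $2s$, or light at $s_*$. We treat these three cases in turn.

*Case 1: $\alpha$ is heavy at $m$.* Let $D=\operatorname{diag}(\min\{1,\lambda_m/\lambda_j\})$ and $b=\|D\theta\|$. Then $b^2\ge B(\lambda_m)\ge m/n$ and $\|\theta_{>m}\|\le b$. The fixed vector $h=\Lambda D^2\theta/(\lambda_mb)$ has norm at most one, and
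$$b=b^{-1}\langle D\theta,D\hat\theta-D\delta\rangle\le\lambda_m\langle Zh,v\rangle+\|\delta\|.\tag{6}$$
Except with probability $Ce^{-cn}$, we have $\|Zh\|\le2\sqrt n$ and $\|Z_{>m}\theta_{>m}\|\le2\sqrt n\,b$. Equations (3) and (4) then give
$$a_m\langle Zh,v\rangle\le Q+5n(b+\|\delta\|),\qquad Q=\sum_{l\ge0}5^{-l}|\langle Zh,E_m^le\rangle|.$$
Given such a $Z$, the mean of $Q$ and its Lipschitz constant in $e$ are both at most $\frac52\sqrt n$. By Gaussian concentration, $Q\le5\sqrt{nm}\le5nb$ except with probability $e^{-m/2}$.

Since $\lambda_m/a_m\le1/(10Kn)$, inequality (6) yields $b\le\|\delta\|+(b+\|\delta\|/2)/K$. Hence $\|\delta\|^2\ge b^2/4\ge m/(4n)$.

*An inequality for light penalties.* For each scale $s\le N$, fix an $(s-1)$-dimensional space $\mathcal F_s$ of vectors that are supported on the first $s$ coordinates and orthogonal to $\Lambda^{-1}\theta$. Let $\Gamma_s$ be $Z$ applied to a fixed orthonormal basis of $\mathcal F_s$. It is an $n\times(s-1)$ standard Gaussian matrix that depends only on $Z_{\le s}$.

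Suppose that $\alpha$ is light at $s$, and let $s'\ge s$ be a scale. For $u\in\mathcal F_s$,
$$|\langle Zu,v\rangle|=|\langle u,\Lambda^{-1}\hat\theta\rangle|=|\langle u,\Lambda^{-1}\delta\rangle|\le\|u\|\,\|\delta\|/\lambda_s.$$
As $G_{s'}\preceq G_s$, property 1 and (5) give $\|R_{s'}Zu\|\ge\|u\|/(24K\sqrt n\,\lambda_s)$. Taking the inner product of (3), at scale $s'$, with $Zu$ therefore gives
$$|\langle R_{s'}Zu,y_{s'}\rangle|\le(24K+2)\sqrt n\,\|\delta\|\,\|R_{s'}Zu\|\qquad\text{for all }u\in\mathcal F_s.\tag{7}$$

*Case 2: $\alpha$ is light at $s$ and heavy at $2s$.* By (4) and property 1, $\|a_{2s}R_{2s}Zu\|\le\frac52\sqrt n\|u\|$ on $\mathcal F_s$. Using (7) with $s'=2s$, and then the series in (4), we obtain
$$Cn\|\delta\|\ge\|\Gamma_s^\top a_{2s}R_{2s}y_{2s}\|\ge Q_s,$$
where
$$Q_s=\|\Gamma_s^\top y_{2s}\|-\sum_{l\ge1}5^{-l}\|\Gamma_s^\top E_{2s}^ly_{2s}\|.$$
The variable $Q_s$ does not depend on $\alpha$, and $\Gamma_s$ is independent of $(E_{2s},y_{2s})$. Given this pair, the mean of $Q_s$ is at least
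$$(\sqrt{s-2}-\sqrt s/4)\,\|y_{2s}\|\ge\tfrac12\sqrt s\,\|y_{2s}\|,$$
and its Lipschitz constant in $\Gamma_s$ is at most $\frac54\|y_{2s}\|$. So $Q_s\ge\frac14\sqrt s\,\|y_{2s}\|$ except with probability $e^{-s/50}$. With property 2 this gives $\|\delta\|^2\ge cs/n\ge cm/n$. The exceptional probabilities sum over the scales to at most $Ce^{-cm}$.

*Case 3: $\alpha$ is light at $s=s_*$.* Let $P(\alpha)$ be the orthogonal projection onto the column space of $R_s\Gamma_s$, which has dimension $s-1$. Inequality (7) with $s'=s$ says that
$$\|P(\alpha)y_s\|\le C\sqrt n\,\|\delta\|.\tag{8}$$
Condition on $Z$ and write $y_s=e+w$, where $w$ is now fixed. We have $P(\alpha)=A(A^\top A)^{-1}A^\top$ with $A=\operatorname{adj}(G_s+\alpha I)\Gamma_s$. Hence the entries of $P(\alpha)$ and $P(\alpha)w$ are rational functions of $\alpha$ of degree at most $2n^2$, without poles on $(0,\infty)$.

Cut $(0,\infty)$ wherever a nonconstant entry takes a value in $n^{-2}\mathbb Z\cap[-n,n]$. This produces at most $Cn^7$ intervals. On each interval, including its positive finite endpoints, one of the following holds.

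- Some entry of $P(\alpha)w$ has absolute value at least $n$ throughout. Then $\|P(\alpha)y_s\|\ge n-2\sqrt n$ throughout.
- Every entry of $P(\alpha)$ and $P(\alpha)w$ varies by at most $n^{-2}$. Then $P(\alpha)y_s$ moves by at most $\|e\|/n+n^{-3/2}\le1$.

Choose one point in each interval, depending only on $Z$. At that point $\|P(\alpha)y_s\|^2$ is a noncentral $\chi^2_{s-1}$ variable, so it is at least $s/2$ except with probability $e^{-cn}$. A union bound gives $\inf_\alpha\|P(\alpha)y_s\|\ge c\sqrt n$ except with probability $Cn^7e^{-cn}$. By (8), $\|\delta\|^2\ge c\ge cm/n$.

The exceptional probabilities from the good event and the three cases add up to at most $Ce^{-cm}$. ∎

## B Number of nodes with small bias (Lemma 3.2)

We use three standard facts about the nuclear norm $\|\cdot\|_*$, the sum of the singular values.

- The matrix with entries $\langle x_a,z_b\rangle$ has nuclear norm at most $(\sum_a\|x_a\|^2\sum_b\|z_b\|^2)^{1/2}$.
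- If $A_0$ has rank at most $m$, the singular values of $A$ after the first $m$ sum to at most $\|A-A_0\|_*$.
- For a square matrix, $\|A\|_*\ge\sum_a|A_{aa}|$.

We also use a consequence of Turán's theorem. A directed graph with out-degrees at most $r$ has an independent set containing at least a fraction $1/(2r+1)$ of its vertices.

**Proof.** Define
$$M=\kappa(\Sigma+\kappa I)^{-1},\qquad H=I-M,\qquad\xi_i=\Theta^{1/2}\mathbf e_i/\sqrt{\Theta_{ii}},\qquad\mu_i=\langle\xi_i,H\xi_i\rangle,$$
where $\mathbf e_i$ is the $i$th coordinate vector. The $\xi_i$ are unit vectors. For $i\ne j$ they satisfy $\langle\xi_i,\xi_j\rangle=-\rho_{ij}$ and $\langle\xi_i,\Sigma\xi_j\rangle=0$. Since $M=\kappa\Theta^{1/2}H\Theta^{1/2}$, for all $i$ and $j$ we have
$$M_{ij}=\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\,\langle\xi_i,H\xi_j\rangle.\tag{9}$$

*A formula for the bias.* Let $b_i=(\Sigma_{-i}+\kappa I)^{-1}\Sigma_{-i}\beta_i$ be the population ridge coefficients. Pad $b_i$ and $\beta_i$ with a zero in position $i$. Block inversion gives $\mathbf e_i-\beta_i=\Theta\mathbf e_i/\Theta_{ii}$ and $\mathbf e_i-b_i=M\mathbf e_i/M_{ii}$. Using $\Sigma^{1/2}M=\kappa H\Theta^{1/2}$ and (9), we obtain
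$$B_i(\kappa)=\|w_i\|^2,\qquad w_i=\sqrt{\Theta_{ii}}\,\Sigma^{1/2}(\beta_i-b_i)=H\xi_i/\mu_i-\xi_i.$$
Moreover, $M^{-1}w_i=(\mu_i^{-1}-1)\Sigma\xi_i/\kappa-\xi_i$. Therefore
$$\rho_{ij}=\langle M^{-1}w_i,\xi_j\rangle\qquad\text{for }j\ne i.\tag{10}$$

*Approximation by a matrix of low rank.* Let $T$ be the set of nodes counted in the lemma. For $i\in T$ we have $\|w_i\|\le\rho/8$, and we choose a node $j(i)$ with $|\rho_{i,j(i)}|\ge\rho$.

Let $\Pi$ be the orthogonal projection onto the $m$ leading eigenvectors of $\Sigma$. On the orthogonal complement, $M^{-1}=I+\Sigma/\kappa$ has norm at most 2. Thus $\|(I-\Pi)M^{-1}w_i\|\le\rho/4$ for $i\in T$.

Suppose that $U\subseteq T$ is disjoint from $j(U)$. Define matrices indexed by $a,b\in U$ through
$$A_{ab}=\rho_{a,j(b)},\qquad(A_0)_{ab}=\langle\Pi M^{-1}w_a,\xi_{j(b)}\rangle.$$
By (10),
$$\operatorname{rank}A_0\le m,\qquad\|A-A_0\|_*\le\rho|U|/4.\tag{11}$$
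We make two choices of $U$.

*The bound in terms of $d$.* For distinct $a,b\in T$, draw an arc from $b$ to $a$ if $a\in\{j(b)\}\cup S_{j(b)}$. Out-degrees are at most $d$, because $b\in S_{j(b)}$. Take an independent set $U$ with $|U|\ge|T|/(2d+1)$.

Then $U$ is disjoint from $j(U)$, and $A$ is diagonal with diagonal entries of size at least $\rho$. By (11), $(|U|-m)\rho\le\rho|U|/4$. Hence $|U|\le4m/3$ and $|T|\le4dm$.

*The bound in terms of $\rho$.* Discard the nodes with $\Pi_{ii}>1/2$, of which there are at most $2m$. Since $M\succeq(I-\Pi)/2$, the remaining nodes have $M_{ii}\ge1/4$. Among the remaining nodes of $T$, take an independent set $U$ for the arcs $b\to j(b)$, with $|U|\ge(|T|-2m)/3$. Again (11) applies.

For $a\in U$ put $\zeta_a=H^{1/2}\xi_a/\sqrt{\mu_a}$. Applying $|\sqrt x-1|\le|x-1|$ to the eigenvalues of $H/\mu_a$ gives
$$\|\zeta_a-\xi_a\|\le\|w_a\|\le\rho/8.$$
By (9), the Gram matrix of the $\zeta_a$ has entries $M_{ab}/\sqrt{M_{aa}M_{bb}}$. Its operator norm is at most 4, because $M\preceq I$ and $M_{aa}\ge1/4$. Consequently the matrix $A'_{ab}=-\langle\zeta_a,\xi_{j(b)}\rangle$ satisfies
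$$\|A'\|_F^2\le4|U|,\qquad\|A'-A\|_*\le\rho|U|/8,\qquad|A'_{aa}|\ge7\rho/8.$$
The first $m$ singular values of $A'$ sum to at most $\sqrt m\,\|A'\|_F$, and the others sum to at most $\|A'-A_0\|_*$. Hence
$$\tfrac78\rho|U|\le\|A'\|_*\le2\sqrt{m|U|}+\tfrac38\rho|U|.$$
It follows that $|U|\le16m/\rho^2$, and so $|T|\le2m+48m/\rho^2\le50m/\rho^2$. ∎

## C Few nodes are fitted well (Theorem 4.1 and Corollary 4.2)

**Proof of Theorem 4.1.** First let $J=V$. Put $m=\lceil(1+\log C_0)k/c_0\rceil$, so that $c_0m\ge k$ and $C_0e^{-c_0m}\le e^{-k}$. If the constant $c$ in the theorem is small enough, then $m\le n\rho^2/64$. If $m\ge p$ there is nothing to prove, since $m\le Ck\Delta$.

Otherwise take $\kappa$ as in Lemma 3.2. All but $50m\Delta$ of the $\rho$-strong nodes have $B_i(\kappa)>\rho^2/64$. By eigenvalue interlacing, $\lambda_m(\Sigma_{-i})\ge\kappa$. For these nodes, therefore,
$$B_i(\lambda_m(\Sigma_{-i}))\ge B_i(\kappa)>m/n,$$
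and Lemma 3.1 gives the claim.

For general $J$, multiply the variables outside $J$ by $t>0$. This preserves the partial correlations, and rescaling a response does not change its relative excess MSE. In the original units, the ridge regression on all rescaled nodes has penalty $\alpha$ on $J$ and $\alpha/t^2$ outside $J$. For fixed data and $\alpha$, its relative excess MSE thus tends to $L_i(J,\alpha)$ as $t\to0$.

Let $L_{i,t}^*$ denote $L_i^*(V)$ in the rescaled model. Fatou's lemma gives
$$\mathbb P(L_i^*(J)<k/n)\le\liminf_{t\to0}\mathbb P(L_{i,t}^*<k/n).$$
A node that violates the asserted bound for $J$ therefore violates it in the rescaled model for all small $t$. As $V$ is finite, one value of $t$ serves all such nodes, and the first part bounds their number by $Ck\Delta$. ∎

**Proof of Corollary 4.2.** For (i), apply the theorem with $10k$ in place of $k$. Outside the exceptional set,
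$$\mathbb P(L_i^*(J)<10k/n)\le e^{-10k}\qquad\text{and hence}\qquad\mathbb EL_i^*(J)\ge9k/n.$$
Let $r=|S_i|\le k\le cn$. The chi-squared bounds of Laurent and Massart (2000) give $\mathbb P(\chi_r^2\ge5k)\le e^{-k}$ and $\mathbb P(\chi^2_{n-r+1}\le n/2)\le e^{-k}$. By (1), $L_i(S_i,0)<10k/n$ with probability at least $1-2e^{-k}$. Also $\mathbb EL_i(S_i,0)=r/(n-r-1)\le2k/n$. Both assertions follow.

For (ii), take $k=c'n\rho^2$, with $c'$ so small that the theorem applies and $Ck\Delta\le n/2$. The assumption on $n$ ensures that $k\ge1$. At least $p_\rho/2$ nodes then have $\mathbb EL_i^*(J)\ge(1-e^{-1})c'\rho^2$. ∎

## D Networks that attain the bound (Proposition 4.3)

**Proof.** Let $g=\lfloor k/8\rfloor\ge k/16$ and $q=\lfloor\Delta\rfloor-2\ge\Delta/3$. We take $g$ independent blocks, which depend on a large integer $t$ and a small $\eta>0$. Within a block, let $A$, $F_0$ and all the variables $\varepsilon$ below be independent standard normals. The nodes of the block are:

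- a hub $tA$;
- a chain $F_0,\dots,F_{t^2-1}$, with $F_a=F_{a-1}+\eta\varepsilon_a$;
- targets $Y_l=A+F_0+\varepsilon'_l$, for $1\le l\le q$;
- pendant nodes $W_{lb}=\eta Y_l+\varepsilon''_{lb}$, for $1\le l\le q$ and $1\le b\le d-2$.

The graph can be read from the joint density. Each target is adjacent to the hub, to $F_0$ and to its $d-2$ pendant nodes. The hub has degree $q+1$, the node $F_0$ has degree $q+2\le d$, and all other nodes have degree at most two.

A target has residual variance $1/(1+(d-2)\eta^2)$. Its squared partial correlation with the hub is
$$\frac1{(q+1)(1+(d-2)\eta^2)},$$
which exceeds $\rho^2$ for small $\eta$, because $q+1<\rho^{-2}$. So the $gq\ge k\Delta/48$ targets are $\rho$-strong.

*Ridge regression on all blocks.* Regress a target on all other nodes with $\alpha=t$. For fixed training values of the underlying standard normals, the test MSE is continuous in $\eta$, including at $\eta=0$.

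At $\eta=0$, the $t^2$ copies of $F_0$ act as the single predictor $tF_0$. The regression then has penalty $1/t$ on the coefficients of the $2g$ variables $A$ and $F_0$, and penalty $t$ on all others. As $t\to\infty$, it converges almost surely to least squares on these $2g$ variables. By (1), the limiting excess MSE is distributed as $\chi^2_{2g}/\chi^2_{n-2g+1}$.

Since $2g\le k/4\le n/4$, this ratio is below $k/n$ with probability at least $1-Ce^{-ck}$. Taking first $t$ large and then $\eta$ small preserves this bound, with a larger $C$.

*The ridgeless estimate.* We now use noise predictors as an implicit ridge penalty, following Kobak et al. (2020). Add $p'$ isolated nodes, each of variance $t/p'$, with training matrix $\mathbf N$. As $p'\to\infty$, we have $\mathbf N\mathbf N^\top\to tI$ in probability.

Let $\mathbf D$ be the design matrix of the old predictors, let $y$ be the response, and put $v=(\mathbf D\mathbf D^\top+\mathbf N\mathbf N^\top)^{-1}y$. The ridgeless coefficients $\mathbf D^\top v$ of the old predictors converge in probability to the ridge coefficients with $\alpha=t$. The new predictors add $(t/p')\|\mathbf N^\top v\|^2$ to the test MSE, which tends to zero in probability. This proves the first assertion for all large $p$.

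*The true neighbourhood.* As $\eta\to0$, the covariance matrix of the $d$ neighbours of a target tends to $\operatorname{diag}(t^2,1,\dots,1)$. The coefficient of $F_0$ and the residual variance both tend to one. For the regression on these neighbours, the limit of $B(\lambda_d)$ is thus at least $1/4$. If $n\ge16d$ and $\eta$ was chosen small enough, then $B(\lambda_d)\ge d/n$. Lemma 3.1 with $m=N=d$ gives the second assertion. ∎

## E Logistic networks (Proposition 4.4)

Assume $(d-1)\tanh\omega>1$. Let $\mathbb P_+$ be the Ising law conditioned on $\sum_iX_i>0$, and let $\nu_+$ be the plus Gibbs measure on the infinite $d$-regular tree. For the graph sequences of Section 4.2, Montanari et al. (2012, Lemma 4.1 and Theorems 2.4 and 2.5) prove the following.

1. $\mathbb P(\sum_iX_i=0)\to0$.
2. For every $\epsilon>0$, at all but $o(p)$ nodes $i$, the law of $(X_i,X_{S_i})$ under $\mathbb P_+$ is within $\epsilon$ in total variation of the corresponding law under $\nu_+$.
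3. For any functions $f_{i,p}:\{-1,1\}\to[-1,1]$, the average $p^{-1}\sum_if_{i,p}(X_i)$ minus its mean tends to zero in probability under $\mathbb P_+$.

The measure $\nu_+$ is a Markov chain on the tree. Its law on an edge is proportional to $\exp(\omega xx'+hx+hx')$, where $h$ is the positive solution of
$$h=(d-1)\operatorname{artanh}(\tanh\omega\tanh h).\tag{12}$$
With $z=e^{-2\omega}$, its mean, variance and correlation across an edge are
$$\gamma=\frac{\sinh2h}{\cosh2h+z},\qquad v=1-\gamma^2,\qquad r=\frac{1-z^2}{1+2z\cosh2h+z^2}.$$
The correlation at distance two is $r^2$.

**Proof.** All limits below are uniform over the nodes outside a set of size $o(p)$, chosen by means of fact 2.

*The true neighbourhood.* The Ising law is symmetric under a change of sign, so the best affine predictor has no intercept. By facts 1 and 2, the second moments of $(X_i,X_{S_i})$ converge to those under $\nu_+$. The limiting second moment matrix of the neighbours is nonsingular, and by symmetry the best limiting coefficients are equal. The smallest MSE therefore converges to
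$$R=1-\frac{d(\gamma^2+vr)^2}{d\gamma^2+v(1+(d-1)r^2)}=v(1-r)\,\frac{\gamma^2(d+1-(d-1)r)+v(1+r)}{d\gamma^2+v(1+(d-1)r^2)}.$$

At $h=3\omega/2$, the right side of (12) is at least $2\omega-\log2$. It is bounded in $h$, so for large $\omega$ the positive solution exceeds $3\omega/2$. Hence $\gamma\to1$, $v\to0$ and $r\to0$ as $\omega\to\infty$, which gives $R/v\to1+1/d$. Choose $\omega_0$ so that
$$R>v\Big(1+\frac1{2d}\Big)\qquad\text{for all }\omega\ge\omega_0.\tag{13}$$

*The complete neighbourhood.* Changing the sign of a whole training observation does not change the ridgeless estimate. Changing the sign of the test observation does not change its squared error. By fact 1, we may thus couple all observations with independent draws from $\mathbb P_+$, with probability tending to one.

For any sequence of sign vectors $a\in\{-1,1\}^p$, facts 2 and 3 give $p^{-1}\sum_ia_i(X_i-\gamma)\to0$ in probability. Since the sequence is arbitrary, the convergence is uniform in $a$. Taking for $a$ an independent observation $X'$, and then the vector of ones, shows that $p^{-1}\langle X,X'\rangle\to\gamma^2$ in probability.

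Removing coordinate $i$ changes a normalised inner product by at most $1/p$. So the training Gram matrix divided by $p$ converges in probability to $\gamma^2\mathbf 1\mathbf 1^\top+vI$, which is nonsingular. The normalised inner products with the test observation are bounded by one and converge to $\gamma^2$.

With probability tending to one over the training sample, the prediction is therefore bounded by a fixed constant for all test observations. It differs by $o_P(1)$ from
$$\hat Y=\frac{\gamma^2}{n\gamma^2+v}\sum_{a=1}^nY_a,$$
where $Y_1,\dots,Y_n$ are the training responses. In the limit these are independent signs with mean $\gamma$. The test MSE given the training sample thus converges in distribution to $v+(\hat Y-\gamma)^2$, where
$$\mathbb E(\hat Y-\gamma)^2=\frac{\gamma^2v}{n\gamma^2+v}<\frac vn.$$
By Markov's inequality, the limiting test MSE is at least $v(1+1/(2d))$ with probability strictly less than $2d/n$. The portmanteau theorem and (13) complete the proof. ∎
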